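# On sums of concave after modular functions: a short proof of their limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka, Lin and Bilmes proved that some submodular functions are not sums of concave functions of nonnegative modular functions. Their proof turns such sums into graph cuts and then invokes a non-representability theorem for cuts. We give a self-contained proof of a few lines. Comparing the weights of two elements yields a linear inequality for all such sums, and the rank function of four vectors in the plane violates it. Four elements are the fewest possible, and the same inequality rules out arbitrarily good approximations.

## 1 Introduction

Submodular functions model costs that diminish with context: a set function $f:2^{\mathcal V}\to\mathbb R$ on a finite ground set is *submodular* if $f(S\cup j)-f(S)\le f(T\cup j)-f(T)$ whenever $T\subseteq S\subseteq\mathcal V\setminus j$. Many examples in machine learning belong to the class $\mathcal F_{conc}$ of functions

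$$f(S)=\sum_i\lambda_i\,\psi_i(w_i(S)),$$

with coefficients $\lambda_i\ge0$, concave functions $\psi_i$, and nonnegative modular functions $w_i$. Stobbe and Krause [7] designed a fast minimization algorithm for this class, which makes it natural to ask whether the class contains every submodular function.

Jegelka, Lin and Bilmes [5, Thm. 2] showed that it does not. We reprove their theorem in full, using only the fact that a concave function has decreasing increments.

After a motivating example and a review of earlier proofs, Section 2 gives the complete argument. Section 3 adds two refinements. Appendix A, which is independent of the rest, treats the two algorithmic guarantees of [5].

### 1.1 Motivating example and the failure of a single concave term

Take four nonzero vectors $a,b,c,d$ in the plane, where $a$ and $b$ coincide and no other two are parallel. Let the cost of a set be the dimension of its span, and suppose this cost were a single term $\psi(w(S))$.

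Adding $a$ is free after $b$ but not after $c$, so $b$ must be heavier than $c$. Adding $d$ is free after $\{a,c\}$ but not after $\{a,b\}$, so $c$ must be heavier than $b$.

This contradiction does not yet exclude sums, since different terms may order $b$ and $c$ differently. We will therefore use a linear inequality that holds for either order.

### 1.2 Background on non-representable submodular functions

The proof in [5] splits each concave function into a linear and a nondecreasing part. It interpolates the latter, expands the interpolant into truncations, and represents each truncation by a graph cut. It then applies the theorem of Živný, Cohen and Jeavons [9] that cuts cannot express all submodular functions. That theorem rests on the theory of multimorphisms and on a particular map $\{0,1\}^5\to\{0,1\}^5$ whose properties are checked exhaustively.

Direct counterexamples are known too. Jegelka et al. [5] attribute one to Vondrák. They cite a personal communication and give no details, so we cannot compare with his argument. The closest written work we know is by Bilmes and Bai [1, §6.1], who give counterexamples on six elements, including a laminar matroid rank function. They suppose that a decomposition exists and constrain its possible summands until they reach a contradiction.

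Our example is a smaller laminar matroid, and the function itself is not new: up to a constant, it is one of the *fans* of Promislow and Young [6] (see [9, Def. 2.4]). Separation by a linear inequality also underlies [9]. Our contribution is the inequality in Lemma 1 and its proof, which to our knowledge are new. The proof needs no graphs, no reduction to truncations, and no classification of summands.

### 1.3 Notation and preliminaries

We omit braces and commas in small sets, writing $ab$ for $\{a,b\}$, and we set $n=|\mathcal V|$. The marginal cost of $j\notin S$ is $\rho_f(j|S)=f(S\cup j)-f(S)$. We drop the subscript when $f$ is clear.

A nonnegative modular function has the form $w(S)=\sum_{j\in S}w(j)$ with all $w(j)\ge0$. In a term $\psi(w(S))$, the function $\psi$ is any real concave function on an interval containing $[0,w(\mathcal V)]$. It need not be monotone, continuous or normalized.

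Concave functions have decreasing increments: $\psi(y+h)-\psi(y)\le\psi(x+h)-\psi(x)$ for $y\ge x$ and $h\ge0$. Indeed, $x+h$ and $y$ are convex combinations of $x$ and $y+h$ with the coefficients exchanged, and we add the two concavity inequalities. For a single term $f(S)=\psi(w(S))$ and $j\notin S\cup T$, this reads

$$w(S)\ge w(T)\quad\Longrightarrow\quad\rho_f(j|S)\le\rho_f(j|T).\tag{1}$$

## 2 Separating the two classes by one inequality

**Theorem 1** ([5, Thm. 2]). *The class $\mathcal F_{conc}$ is properly contained in the class of submodular functions. This holds on every ground set with $n\ge4$.*

The proof uses one lemma.

**Lemma 1.** *For all $f\in\mathcal F_{conc}$ and distinct $a,b,c,d\in\mathcal V$,*

$$\rho(a|c)+\rho(d|ab)+\rho(a|bcd)\;\le\;\rho(a|b)+\rho(d|\emptyset)+\rho(a|cd).\tag{2}$$

*Proof.* Inequality (2) is linear in $f$, so we may assume that $f(S)=\psi(w(S))$.

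If $w(c)\ge w(b)$, then (2) holds term by term, by (1).

If $w(b)\ge w(c)$, then (1) gives

$$\begin{aligned}
\rho(a|c)+\rho(d|ab)&\le\rho(a|c)+\rho(d|ac)\\
&=\rho(d|c)+\rho(a|cd)\\
&\le\rho(d|\emptyset)+\rho(a|cd),
\end{aligned}$$

where both sides of the equality are $f(acd)-f(c)$. Adding $\rho(a|bcd)\le\rho(a|b)$, which again follows from (1), yields (2). □

*Proof (Thm. 1).* Since $S\supseteq T$ implies $w(S)\ge w(T)$, each term $\psi(w(S))$ is submodular by (1). Hence so is every function in $\mathcal F_{conc}$.

Assign the vector $(1,1)$ to both $a$ and $b$, the vector $(1,0)$ to $c$, the vector $(0,1)$ to $d$, and zero to all other elements. Let $r(S)$ be the dimension of the span of the vectors of $S$. Then $\rho_r(j|S)$ is $0$ if the vector of $j$ lies in that span, and $1$ otherwise. This value can only decrease as $S$ grows, so $r$ is submodular. But for $r$, inequality (2) would say

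$$1+1+0\;\le\;0+1+0.$$

Therefore $r\notin\mathcal F_{conc}$. □

## 3 Refinements

### 3.1 An approximation bound

Because (2) is linear, it also bounds how closely $\mathcal F_{conc}$ can approach $r$.

**Lemma 2.** *If $f\in\mathcal F_{conc}$, then $\max_S|f(S)-r(S)|\ge1/12$. If moreover $r\le f\le\alpha r$, then $\alpha\ge9/8$.*

*Proof.* Expanding the marginal costs turns (2) into

$$f(\emptyset)+f(b)+f(ac)+f(cd)+f(abd)+f(abcd)\le f(c)+f(d)+2f(ab)+f(acd)+f(bcd).$$

For $r$, the left side is $9$ and the right side is $8$. An additive error of at most $\epsilon$ thus forces $9-6\epsilon\le8+6\epsilon$. Similarly, $r\le f\le\alpha r$ forces $9\le8\alpha$. □

### 3.2 Constructions for small ground sets

No counterexample has fewer than four elements. The following argument adapts the classical treatment of cubic submodular polynomials [2].

**Proposition 1.** *If $n\le3$, then every submodular function lies in $\mathcal F_{conc}$.*

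*Proof.* Let $x_j\in\{0,1\}$ indicate whether $j\in S$, and write

$$f(S)=\ell(x)-\sum_{i<j}q_{ij}x_ix_j+\tau x_1x_2x_3,$$

where $\ell$ is affine, and $\tau=0$ if $n<3$. Submodularity gives $q_{ij}\ge\max\{0,\tau\}$.

Constants and real multiples of a single $x_j$ lie in $\mathcal F_{conc}$, so $\ell$ does. So does each negated monomial

$$-\prod_{j\in Q}x_j=\min\{0,\;|Q|-1-|S\cap Q|\}.$$

This settles the case $\tau\le0$. If $\tau>0$, subtract from $f$ the function

$$\tau\min\{1,|S|\}=\tau\Big(\sum_jx_j-\sum_{i<j}x_ix_j+x_1x_2x_3\Big),$$

which lies in $\mathcal F_{conc}$. The remainder has no cubic term and has $q_{ij}-\tau\ge0$ in place of $q_{ij}$, so the first case applies. □

## A The guarantees for iterated graph cuts

Jegelka et al. also prove a chain property and an approximation bound for their minimization algorithm [5, Lemmas 3 and 4]. We record a compact proof of both. Its ideas are known: the monotonicity argument is due to Topkis [8], and the upper bound and approximation estimate come from [4] (see also [3]).

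**Setting.** Let $W=\mathcal V\cup\mathcal U$ be the non-terminal nodes of the representation graph, where $\mathcal U$ holds the auxiliary nodes. The cut that puts $T\subseteq W$ on the source side costs $F(T)=\kappa(T)+g(T)$, with two parts:

- $\kappa$ sums the ordinary edge weights in the cut, with infinite weights replaced by a sufficiently large constant. It is nonnegative and submodular.
- $g$ is nondecreasing and submodular with $g(\emptyset)=0$. It depends only on $T\cap P$, where $P$ is the set of nodes whose edge to the sink has submodular cost.

The represented function is $f(S)=\min_{U\subseteq\mathcal U}F(S\cup U)$. Minimizers of a submodular function are closed under union, so $F$ has a largest minimizer $T^*$. The set $S^*=T^*\cap\mathcal V$ minimizes $f$, and $f(S^*)=F(T^*)$. Let $K$ be the number of edges in the cut of $T^*$.

**Algorithm.** For $B\subseteq W$, define modular weights by $\nu_B(u)=\rho_g(u|B)$ for $u\notin B$, and $\nu_B(u)=\rho_g(u|W\setminus u)$ for $u\in B$. Let $\Phi(B)$ be the largest minimizer of $F_B=\kappa+\nu_B$. Algorithm 1 of [5] iterates $T_i=\Phi(T_{i-1})$ from $T_0=\emptyset$ until the cost stops changing, and returns $S=T_i\cap\mathcal V$.

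**Lemma 3** ([5, Lemmas 3 and 4]). *For all $i\ge1$, we have $T_{i-1}\subseteq T_i\subseteq T^*$. If $g(T^*)=0$, then $S$ is optimal. Otherwise*

$$f(S)\le\frac{K}{1+(K-1)\beta}\,f(S^*)\le Kf(S^*),\qquad\text{where}\quad\beta=\frac{\min_{u\in T^*\cap P}\rho_g(u|W\setminus u)}{\max_{u\in T^*\cap P}g(u)}.$$

*Proof.* First, $\Phi$ never increases $F$. Pass from $B$ to any set $T$ by adding the elements of $T\setminus B$ and then deleting those of $B\setminus T$. Submodularity gives $g(T)-g(B)\le\nu_B(T)-\nu_B(B)$, so $F(T)-F(B)\le F_B(T)-F_B(B)$. The right side is nonpositive for $T=\Phi(B)$. In particular, $\Phi(T^*)$ minimizes $F$, and hence $\Phi(T^*)\subseteq T^*$.

Second, $\Phi$ preserves inclusion. If $B\subseteq B'$, then $\nu_{B'}\le\nu_B$ elementwise. For $X=\Phi(B)$ and $Y=\Phi(B')$, submodularity of $\kappa$ therefore gives

$$F_{B'}(X\cup Y)-F_{B'}(Y)\le F_B(X)-F_B(X\cap Y)\le0.$$

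Thus $X\subseteq Y$, by maximality of $Y$. Applying $\Phi$ repeatedly to $T_0\subseteq T_1$ and to $T_0\subseteq T^*$ proves the chain property.

Finally, since $F\le F_\emptyset$ and $T_1$ minimizes $F_\emptyset$,

$$f(S)\le F(T_1)\le F_\emptyset(T^*)=\kappa(T^*)+\sum_{u\in T^*\cap P}g(u).$$

If $g(T^*)=0$, the sum vanishes and $S$ is optimal. Otherwise, suppose the sum has $k\le K$ terms, and let $M>0$ be the largest. Adding its elements one at a time, the most expensive first, shows that $g(T^*)\ge M+(k-1)\beta M$. The sum is therefore at most

$$kM\le\frac{k}{1+(k-1)\beta}\,g(T^*).$$

Since $0\le\beta\le1$, this factor is at least $1$ and nondecreasing in $k$. The bound now follows from $\kappa(T^*)\ge0$. □
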